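# Circles of Trust for a Whole Network: The Cost of Containing a Cascade

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Maximum Circle of Trust problem asks which friends can be told a message that must not reach certain unwanted targets. We study the version in which any link of the network can be hidden, at a cost, and the message travels any number of hops. This is the threshold form of influence minimization by edge removal. Let $n$ be the size of the network, and let $\mathrm{OPT}_K$ be the optimal cost when each link gets $K$ independent chances to transmit.

For undirected networks, leakage thresholds in $[1/n,1/2]$, and $2^{C\sqrt{\log n\log\log n}}\le K\le n$, we give a randomized polynomial-time algorithm that meets every threshold at cost $n^{O(\log\log n/\log K)}\,\mathrm{OPT}_K$. We also show that, unless NP has randomized subexponential algorithms, the ratio $n^{c/(\log K+\log\log n)}$ is impossible for $1\le K\le n^c$. Here $C$ and $c$ are positive constants. Where both results apply, they determine the exponent up to a factor $O(\log\log n)$. For $K=1$, the lower bound excludes polylogarithmic bicriteria approximations for influence minimization, even with unit costs and all probabilities $1/2$.

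Directed networks are harder. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, they admit no ratio $2^{\log^{1-\varepsilon}n}$ even for $K=n^c$, where the undirected ratio is polylogarithmic.

**Categories and Subject Descriptors:** G.2.2 [Graph Theory]: Network problems, Graph algorithms

**General Terms:** Algorithms, Theory

**Keywords:** Circle of Trust, Influence Minimization, Hardness of Approximation, Low-Diameter Decomposition

## 1. INTRODUCTION

A message posted in an online social network travels well beyond its first readers. Shen, Syu, Nguyen and Thai [1] observed that blocking a post does not keep it secret, because a friend can repeat it in new words. Their *Maximum Circle of Trust* (MCT) problem chooses the friends who see the post, subject to a bound on the probability that each unwanted target learns of it. They gave approximation schemes for two hops and boundedly many targets. For more hops they gave a hardness result and a heuristic.

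Suppose that Dana is changing jobs and does not want her manager Eli to hear. In MCT her only remedy is to tell fewer friends. Yet most of the risk may pass through a few links several steps away, and keeping the topic off those links would lose much less visibility. It is therefore natural to give every user a circle of trust, and to ask for the cheapest set of links to hide. We call this the *Network-wide Circle of Trust* (NCT) problem. The same question arises in rumor blocking and epidemic control.

If all links transmit with certainty, NCT is a minimum cut problem. The difficulty is that the links must be chosen before we know which of them will transmit. The bicriteria guarantees of [3, 17] depend on a large minimum cut or on the number of paths. We treat arbitrary networks. Our solutions are feasible for the given probabilities, and we compare their cost with $\mathrm{OPT}_K$, the optimum against a message repeated $K$ times. This is resource augmentation: $\mathrm{OPT}_K$ can be much larger than $\mathrm{OPT}_1$.

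Our contributions are the following.

- **Inapproximability (Theorem 1).** Unless NP has randomized subexponential algorithms, undirected NCT has no ratio $n^{c/(\log K+\log\log n)}$ against $\mathrm{OPT}_K$, for $1\le K\le n^c$. This holds for one target, even if the optimum leaks with probability $n^{-c}$ and the algorithm may leak with probability close to one.
- **A decomposition that does not see the cascade (Theorem 2).** In every undirected network, and for $2^{C\sqrt{\log n\log\log n}}\le K\le n$, we can delete few links in advance so that all remaining clusters of the cascade have small diameter in the $K$-fold cascade, with high probability.
- **A nearly matching algorithm (Theorem 3).** In that range of $K$, undirected NCT has ratio $n^{O(\log\log n/\log K)}$ against $\mathrm{OPT}_K$, for any number of targets with thresholds in $[1/n,1/2]$. Thus $K$ and the ratio can both be $n^{o(1)}$, and $K=n^\varepsilon$ gives a polylogarithmic ratio.
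- **Directed networks (Theorem 4).** Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, directed NCT has no ratio $2^{\log^{1-\varepsilon}n}$, even for $K=n^c$.

Section 2 defines the problem. Section 3 treats undirected networks and Section 4 directed ones. Section 5 discusses related work, and Section 6 concludes.

## 2. MODEL AND PROBLEM DEFINITION

### 2.1 Propagation Model

A network is a graph $G=(V,E)$ with a source $s$ and rational probabilities $p_e\in(0,1]$. In the terms of [1], $p_e$ is the sharing probability on edges at $s$ and the mention probability elsewhere. The random set $\omega$ of *open* edges contains each $e$ independently with probability $p_e$.

Let $\omega^K=\omega_1\cup\dots\cup\omega_K$ be the union of $K$ independent copies of $\omega$. For $F\subseteq E$, the *leakage* to $t$ is
$$\lambda_K(F,t)=\Pr[s\text{ reaches }t\text{ in }\omega^K\setminus F].$$
Throughout, $n$ is a sufficiently large upper bound on $|V|$ and $|E|$, and logarithms are binary.

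### 2.2 Problem Definition

**Problem 1 (NCT).** *Given a network, costs $c_e\ge0$, targets $t_1,\dots,t_k\neq s$ and thresholds $\tau_j$, find a minimum-cost set $F$ with $\lambda_1(F,t_j)\le\tau_j$ for all $j$.*

Let $\mathrm{OPT}_K$ be the minimum cost subject to $\lambda_K(F,t_j)\le\tau_j$ for all $j$. An *$(\alpha,K)$-approximation* returns a feasible solution of Problem 1 with cost at most $\alpha\,\mathrm{OPT}_K$.

If edges at $s$ cost their sharing probabilities and all others are prohibitively expensive, we recover MCT without a hop limit, measured by the visibility lost. *Influence minimization* is the variant that minimizes the expected number of users reached, subject to a budget on the cost.

## 3. UNDIRECTED NCT PROBLEM

### 3.1 Inapproximability

**Theorem 1.** *Assume that, for some $\gamma>0$, some problem in NP has no randomized algorithm running in time $2^{N^\gamma}$ on inputs of size $N$. Then there is $c>0$ with the following property. Let $K=K(n)$ be polynomial-time computable, with $1\le K\le n^c$. Given an undirected network with unit costs, one target $t$ and a number $Y$, no randomized polynomial-time algorithm distinguishes these cases:*

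- *some $F$ with $|F|\le Y$ has $\lambda_K(F,t)\le n^{-c}$;*
- *every $F$ with $|F|\le n^{c/(\log K+\log\log n)}\,Y$ has $\lambda_1(F,t)\ge1-n^{-c}$.*

*For $K=1$ this holds on simple graphs with all probabilities equal to $1/2$.*

We alternate two operations. The first gains a constant factor in cost but weakens the gap in leakage. The second restores that gap and loses only one percent in cost.

By Håstad [12], it is NP-hard to distinguish $N$-vertex graphs $H$ having a vertex cover of size at most $0.76N$ (*yes*) from those in which every cover has size at least $0.87N$ (*no*).

Form a graph $H'$ with vertices $v_1,v_2,v_3$ in layers $1,2,3$ for each $v\in V(H)$. Its edges are $v_1v_2$, $v_2v_3$, and $u_1v_3$ for every ordered adjacent pair $(u,v)$. The cover number of $H'$ is $N$ plus that of $H$. Indeed, given a cover of $H$, take $v_1,v_3$ for its vertices and $v_2$ for the others. Conversely, a cover of $H'$ meets every triple, and uses $v_2$ if it meets the triple only once. So the triples met at least twice form a cover of $H$.

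Let $B\ge\max(K,16N)$ be a sufficiently large power of two. A *gadget* is a network with two terminals. We call it

- *$(Y,\varepsilon)$-closable* if some deletion of at most $Y$ edges leaves the terminals connected in $\omega^K$ with probability at most $\varepsilon$;
- *$Z$-resistant* if every deletion of fewer than $Z$ edges leaves them connected in $\omega$ with probability at least $1/2$.

A *$\rho$-link* consists of $T$ parallel two-edge paths, each with probabilities $\rho/T$ and $1$. We will choose a power of two $T$ so large that every deletion considered has at most $T/2$ edges. A $\rho$-link is then open in $\omega^K$ with probability at most $K\rho$. After any such deletion, it is open in $\omega$ with probability at least $\rho/4$.

**The test.** Given a gadget $X$, put $\eta=B^{-14}$ and build a *block* as follows. For each vertex $x$ of $H'$, take a copy of $X$ with terminals $x^-,x^+$. Put $s=s^+$ in layer 0 and $t=t^-$ in layer 4. For $x,y$ in layers $i<j$, join $x^+$ to $y^-$ by an $\eta^{3(j-i)-1}$-link if $xy\in E(H')$ or exactly one of $x,y$ lies in $\{s,t\}$. The gadget $\mathrm{Test}(X)$ consists of $M=B\eta^{-9}=B^{127}$ blocks sharing only $s$ and $t$.

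**Lemma 1.** *If $H$ is a yes instance and $X$ is $(Y,B^{-130})$-closable, then $\mathrm{Test}(X)$ is $(1.76NMY,1/B)$-closable. If $H$ is a no instance and $X$ is $Z$-resistant, then $\mathrm{Test}(X)$ is $1.85NMZ$-resistant.*

*Proof.* In the yes case, apply the closing deletion to the copies of a minimum cover of $H'$ in every block. All these copies are disconnected in $\omega^K$, except with probability at most $3NMB^{-130}\le B^{-2}$.

Regard links and copies as single steps, and consider a simple $s$–$t$ path in a block that crosses no copy of the cover. Suppose it has $l$ links, whose absolute layer changes sum to $q\ge l$. The product of their parameters is $\eta^{3q-l}$.

If the path ever descends, then $q\ge6$ and $3q-l\ge12$. Otherwise $q=4$. In that case $l\le2$, because an ascending path with at least three links crosses the copies of two adjacent vertices of $H'$. Hence the exponent is always at least $\max(10,2l)$.

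At most $(12N+4)^l\le B^l$ paths have $l$ links. The probability that such a path has all its links open, in some block, is therefore at most
$$M\sum_{l\ge1}B^{2l}\eta^{\max(10,2l)}\le3MB^{10}\eta^{10}=3B^{-3}.$$
The total leakage is at most $1/B$.

In the no case, delete fewer than $1.85NMZ$ edges. At least $M/100$ blocks lose fewer than $1.87NZ$ edges. In such a block, the copies that lose at least $Z$ edges do not cover $H'$. An uncovered edge gives a route through three links and two copies, open with probability at least $\eta^9/256$. Blocks are independent, so the leakage is at least $1-e^{-B/25600}\ge1/2$. □

**The amplifier.** Let $\sigma$ be a sufficiently large power of 16, and put $r=800\log\sigma$. In the $r$-dimensional hypercube, replace each of the $I=r2^{r-1}$ edges by a copy of $X$. Join new terminals $s,t$ to every cube vertex by $\rho$-links, where $\rho=2^{-r/2}\sigma^{-1/4}$. Call the result $\mathrm{Amp}_\sigma(X)$.

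**Lemma 2.** *If $X$ is $(Y,1/(2r))$-closable, then $\mathrm{Amp}_\sigma(X)$ is $(IY,2K^2/\sqrt\sigma)$-closable. If $X$ is $Z$-resistant, then after any deletion of fewer than $0.99IZ$ edges, the terminals of $\mathrm{Amp}_\sigma(X)$ are connected in $\omega$ with probability at least $1-1/\sigma$.*

*Proof.* For the first claim, close every copy. The expected number of open simple cube paths from a given vertex is at most $\sum_{l\ge0}r^l(2r)^{-l}=2$. So the leakage is at most $2\cdot2^r(K\rho)^2=2K^2/\sqrt\sigma$.

For the second claim, at least $I/100$ copies lose fewer than $Z$ edges. By a Chernoff bound, at least $I/400$ cube edges are open, except with probability $e^{-\Omega(I)}$.

Any $q$ vertices of a hypercube span at most $(q\log q)/2$ edges [11]. Open components with fewer than $\sigma$ vertices therefore contain at most $I/800$ edges in total. The other components contain at least $I/800$ edges, and hence at least $2^r/800$ vertices. We can thus choose at least $2^r/(1600\sigma)$ disjoint groups of $\sigma$ vertices, each inside one component.

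Independently, each group is linked to both terminals with probability at least $(\sigma\rho/8)^2$. All groups fail with probability at most $\exp(-\sqrt\sigma/102400)$. □

*Proof of Theorem 1.* Let $X_0$ be one edge of probability $1/2$. It is $(1,0)$-closable and 1-resistant. Define
$$X_{i+1}=\mathrm{Amp}_{B^{268}}(\mathrm{Test}(X_i)).$$
Here $1/B\le1/(2r)$ and $2K^2/B^{134}\le B^{-130}$, so Lemmas 1 and 2 apply at every step. They give numbers $Y_i,Z_i$ such that $X_i$ is $(Y_i,B^{-130})$-closable in the yes case and $Z_i$-resistant in the no case, with
$$Z_i/Y_i=(0.99\cdot1.85/1.76)^i\ge1.04^i.$$

For $1\le D\le B$, output $\mathrm{Amp}_{B^{268D}}(X_D)$. Its dimension is $O(D\log B)$, so Lemma 2 applies again. For an explicit $Y$, the yes case has a deletion of at most $Y$ edges with $\lambda_K\le B^{-D}$. In the no case, every deletion of at most $1.02^DY$ edges has $\lambda_1\ge1-B^{-D}$.

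No budget above exceeds the number of copies of $X_0$. So $T=B^{O(D)}$ suffices, and the network has size at most $B^{C'D}$ for an absolute constant $C'$. When $K=1$, replace each two-edge path of a $\rho$-link by a path of $\log(T/\rho)$ edges of probability $1/2$.

By assumption, the vertex cover gap problem has no randomized $2^{N^\beta}$-time algorithm for some $\beta\in(0,1)$. Put $n=2^{\lceil N^{\beta/2}\rceil}$. Take the smallest admissible $B$ and $D=\lfloor\log n/(C'\log B)\rfloor$, and pad the network to size $n$. For small $c$ we have $1\le D\le B$ and $B^D\ge n^c$. Also $\log B=O(\log K+\log\log n)$, which gives the stated gap. A polynomial-time distinguisher would solve the gap problem in time $2^{O(N^{\beta/2})}$, a contradiction. □

The result transfers to influence minimization. Attach $n^2$ leaves to $t$ by edges of probability $1/2$. The expected number of users reached is then at most $n+n^{2-c}$ in the yes case and $\Omega(n^2)$ in the no case.

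### 3.2 Decomposition Algorithm

Suppose that the edges have integer lengths $\ell_e\ge0$, and that
$$2^{C\sqrt{\log n\log\log n}}\le K\le n\tag{1}$$
for a large constant $C$. We want to delete each edge with probability roughly $\ell_e/n$, without seeing $\omega_1$, so that vertices still connected in $\omega_1$ are within distance $n$ in $\omega^K$.

The algorithm works in rounds. It groups nodes that are reliably close, shows that the remaining connections have small total rate, and eliminates the nodes of small degree. Elimination spreads one edge over many pairs of nodes. These pairs always carry a product measure, so we can treat them as one object.

#### 3.2.1 Bundle Networks

Put $\kappa=\lceil\sqrt K\rceil$ and $h=\lceil3\log n/\log K\rceil+1$. Let $L$ be a power of two in $[20\log n,40\log n]$. Let $\Delta$ be the largest power of two not exceeding $n/(4hL)$. Write $\mathcal S=\{0,1,2,4,\dots,\Delta\}$ and $J=|\mathcal S|=O(\log n)$.

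A *bundle network* has a set of nodes, each located at a vertex of $G$, and a list of *bundles* $\beta=(a,b,\ell)$. Here $a,b$ are nonnegative vectors on the nodes and $\ell\in\mathcal S$. For a set $S$ of nodes, write $a(S)=\sum_{u\in S}a(u)$.

For all nodes $u,v$, the bundle has an *arc* $(\beta,u,v)$ of length $\ell$ and *rate* $a(u)b(v)$. Arcs can be traversed in both directions. The *mass* of a set of arcs is its total rate. A *sample* contains, independently for each arc, a Poisson number of copies with mean $\kappa$ times its rate.

We use one known tool [5, 16]. Given a metric on at most $n$ points and $r>0$, one can sample in polynomial time a partition into sets of diameter at most $r$ that splits any given ball of radius $\rho$ with probability $O(\rho\log n/r)$. We apply it after identifying points at distance zero, and separately to parts at infinite distance.

#### 3.2.2 The Algorithm

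The initial network $\mathcal N_0$ has node set $V$. Each edge $e=uv$ gives a bundle with $a=p_e\mathbf 1_u$ and $b=\mathbf 1_v$. Its length is $\ell_e$, rounded up to a power of two if positive. Any bundle created with length above $\Delta$, now or later, is *discarded*: it is recorded but left out of the network.

**Algorithm 1.** For $i=0,1,\dots$, while $\mathcal N_i$ has $m\ge1$ nodes, perform the following steps.

1. **Measure.** Draw $L$ independent samples. Let $d_i(u,v)$ be the maximum of the $L$ shortest-path distances from $u$ to $v$. This function satisfies the triangle inequality. An arc of length $\ell$ between $u$ and $v$ is *far* if $d_i(u,v)>L\ell$. Repeat this step until the far arcs have mass at most $4LJm/\kappa$.

2. **Split.** For each bundle $\beta=(a,b,\ell)$, choose a $d_i$-ball $Z$ of radius $2L\ell$ maximizing $a(Z)b(Z)$. Its arcs with both ends in $Z$ are *inner*, and the others are *outer*. The outer arcs form two *pieces* of length $\ell$, with vectors $(a|_{\bar Z},b)$ and $(a|_Z,b|_{\bar Z})$.

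3. **Partition.** Sample a partition as above for each positive $r\in\mathcal S$. The *cells of level $r$* are the parts of the common refinement of the partitions with parameter at least $r$. Cells of level 0 are the classes at distance zero. Cells of different levels count as different objects. The *home* of $\beta$ is the cell of lowest level containing its ball, if there is one.

4. **Lift.** Form a network $\mathcal M_i$ whose nodes are the cells. Each cell takes the location of one of its members. There are two kinds of bundles.
   - A piece $(a,b,\ell)$ gives a bundle of length $4\ell$. Its vectors are $S\mapsto a(S)$ and $S\mapsto b(S)$ on cells of level at most $\ell$, and zero elsewhere.
   - A cell $S$ of level $r$ gives a bundle of length $4r$, with first vector $\mathbf 1_S$. At each cell $S'$ of level at most $r$, its second vector is $\sum\big(a(S)b(S')+b(S)a(S')\big)$, summed over pieces of length at most $r$. It is zero elsewhere.

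   The *heirs* of $\beta$ are the bundles of its two pieces and of its home. If it has no home, give it instead a discarded heir of length $2\Delta$.

5. **Eliminate.** Let $W=\sum(ab^{\mathsf T}+ba^{\mathsf T})$ over the bundles of $\mathcal M_i$. A node is *light* if its row sum in $W$ is at most $1/2$, and *heavy* otherwise. An *$\ell$-arm* is a walk of at most $L$ arcs, each of length at most $\ell$, that ends at its first heavy node. From a heavy node, the only arm is the empty walk. Let $H_\ell(u,z)$ be the sum, over $\ell$-arms from $u$ to $z$, of the product of their rates.

   The nodes of $\mathcal N_{i+1}$ are the heavy nodes. Each bundle $(a,b,\ell)$ of $\mathcal M_i$ has one heir there, namely $(aH_\ell,bH_\ell,4L\ell)$.

Finally, call a bundle *cut* if it is discarded or has a cut heir. Return the set $F$ of edges whose initial bundles are cut.

#### 3.2.3 Analysis

Below, $\Lambda$ is a sufficiently large fixed power of $\log n$. By (1), we have $\Lambda^{h+1}\le K^{1/3}$ if $C$ is large enough.

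**Lemma 3.** *Algorithm 1 stops within $h$ rounds and runs in expected polynomial time.*

*Proof.* Fix one sample in Step 1 and a length $\ell$. Let its arcs of that length arrive as a Poisson process during $[0,\kappa]$. Keep an arc unless its ends are already joined by at most $L$ kept arcs.

The kept graph has girth above $L+1$. It therefore has fewer than $2m$ edges, since otherwise it would contain a subgraph of minimum degree three and hence a cycle of length at most $2\lceil\log m\rceil$.

An arc whose ends are more than $L\ell$ apart in the final sample would have been kept at any time. So the expected mass of such arcs is at most $2m/\kappa$. Summing over lengths and samples, the expected far mass is at most $2LJm/\kappa$. Each attempt at Step 1 thus succeeds with probability at least $1/2$.

Next, the outer mass of a bundle is at most four times its far mass. To see this, normalize $a,b$ to probability vectors, and let $\varepsilon$ be the probability of a far arc. The claim is trivial if $\varepsilon\ge1/2$. Otherwise draw $(u_0,v_0)$ from $a\times b$, conditioned on not being far. The expectation of
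$$b\{v:d_i(u_0,v)>L\ell\}+a\{u:d_i(u,v_0)>L\ell\}$$
is at most $2\varepsilon/(1-\varepsilon)\le4\varepsilon$. This sum bounds the outer mass for the ball of radius $2L\ell$ around $u_0$, which proves the claim.

By Step 4, the rate of each arc of $\mathcal M_i$ is a sum of rates of outer arcs, which we call its *sources*. An outer arc occurs as a source at most $3J^2$ times: choose the levels of the two cells, and then the bundle of the piece or of either cell. Hence $\mathcal M_i$ has mass at most $48LJ^3m/\kappa$.

The number of heavy nodes is at most four times this mass, so it is at most $m/K^{1/3}$. No node survives $h$ rounds.

Each round at most doubles the number of bundles and adds $Jn$ more. With a common denominator, the bit length of the rates grows by a factor $O(L)$ per round. Both stay polynomial, since $\Lambda^h\le n$. Samples can be drawn with negligible error. □

**Lemma 4.** *Every edge satisfies $\Pr[e\in F]\le\Lambda^{O(h)}\ell_e/n$.*

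*Proof.* A bundle of length zero has a home of level zero, so all its descendants have length zero.

For a bundle of length $\ell\ge1$, the ball is split at level $r\ge1$ with probability $O(L^2\ell/r)$. Counting a missing home as level $2\Delta$, the expected level of its home is $O(L^2J\ell)$.

Thus, conditionally on the past, each generation multiplies the expected total length of an edge's descendants by at most $\Lambda$. An edge is cut only if its bundle or some descendant has length above $\Delta$. Markov's inequality finishes the proof. □

Call $d_i$ *reliable* if, for every pair $u,v$, a fresh sample of $\mathcal N_i$ has $u$–$v$ distance at most $d_i(u,v)$ with probability at least $1/2$. The maximum of $L$ independent values falls below their least median with probability at most $2^{-L}$. The repetition in Step 1 at most doubles this. So all $d_i$ are reliable with probability at least $1-2hn^22^{-L}\ge1-1/n$.

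For the next two lemmas, fix a run in which all $d_i$ are reliable. Distances between nodes in $\omega^t$ mean distances between their locations.

**Lemma 5.** *With probability at least $1-n^{-5}$, all nodes $u,v$ of every $\mathcal N_i$ are within distance $d_i(u,v)$ in $\omega^K$.*

*Proof.* Call a bundle network *$(t,\varepsilon)$-simulated* if one sample can be coupled with $\omega^t$ so that, except with probability $\varepsilon$, the ends of every sampled arc are within its length in $\omega^t$. Since $1-e^{-\kappa p}\le1-(1-p)^\kappa$, the network $\mathcal N_0$ is $(\kappa,0)$-simulated.

Suppose that $\mathcal N_i$ is $(t,\varepsilon)$-simulated. Taking $L$ independent samples and using reliability, we obtain
$$\Pr[\text{all }u,v\text{ are within }d_i(u,v)\text{ in }\omega^{Lt}]\ge1-L\varepsilon-n^{-18}.\tag{2}$$

*Lifting.* A sample of $\mathcal M_i$ can be read from $3J^2$ independent samples of $\mathcal N_i$, using a different sample for each occurrence of an arc as a source. On the event in (2), a simulated source of length $\ell$ joins cells of levels $r,r'$ within distance $\ell+r+r'$. This is at most the length of the lifted arc. So $\mathcal M_i$ is $\big((3J^2+L)t,\ (3J^2+L)\varepsilon+n^{-18}\big)$-simulated.

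*Elimination.* Take a sample of $\mathcal M_i$. From both ends of each sampled arc, of length $\ell$, start independent walks. At a light node, a walk takes each oriented arc of length at most $\ell$ with probability equal to its rate, and dies with the remaining probability. It succeeds if it reaches a heavy node within $L$ steps, and it is stopped after $L$ steps otherwise.

By Poisson marking, the arcs whose two walks succeed give exactly a sample of $\mathcal N_{i+1}$, once discarded bundles are ignored. Each resulting arc comes with a walk of length at most $(2L+1)\ell\le4L\ell$.

It remains to supply the steps of these walks. For each light $u$ and each $\ell$, prepare a stack of independent instructions with the above distribution. Each visit uses the next instruction.

Let $W_0$ be the restriction of $W$ to the light nodes. Since $W_0$ is symmetric, the column sums of $W_0^j$ are at most $2^{-j}$. The number of sampled arcs whose walks visit $u$ is therefore Poisson, with mean at most
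$$\kappa\sum_{j\ge0}\sum_{v\text{ light}}\tfrac12W_0^j(v,u)\le\kappa.$$
Except with probability $e^{-\Omega(\kappa)}$, a stack is used at most $4L\kappa$ times. With a similar exception, an independent Poisson variable of mean $8L\kappa$ exceeds $4L\kappa$.

Take such a Poisson number of instructions from the top of each stack. Together they contain independent Poisson numbers of copies of the arcs, with means at most $16LJ\kappa$ times the rates. They can therefore be coupled inside $16LJ$ further samples of $\mathcal M_i$. Since $\kappa/\log n\to\infty$, these samples contain all steps of all walks, except with probability $n^{-18}$.

Hence $\mathcal N_{i+1}$ is $(\Lambda t,\Lambda(\varepsilon+n^{-18}))$-simulated. By induction, every $\mathcal N_i$ is simulated with $Lt\le L\kappa\Lambda^h\le K$ and $\varepsilon\le n^{-16}$. Apply (2) and a union bound over $i$. □

**Lemma 6.** *With probability at least $1-n^{-3}$, any two vertices connected in $\omega_1\setminus F$ are within distance $n$ in $\omega^K$.*

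*Proof.* We give each arc a family of *witnesses*, which are subsets of $E$.

- In $\mathcal N_0$, the arc of $e$ has the witness $\{e\}$.
- An arc of $\mathcal M_i$ inherits the witnesses of its sources.
- The rate of an arc of $\mathcal N_{i+1}$ is a sum over walks, each made of an arc of $\mathcal M_i$ and two arms. Its witnesses are the unions of pairwise disjoint witnesses along these walks.

By induction, the sum of $\prod_{e\in A}p_e$ over the witnesses $A$ of an arc is at most its rate.

Call a walk *live* if its bundles are not cut and its arcs have pairwise disjoint witnesses contained in $\omega_1$. Disjoint witnesses are open independently. So the probability that $\mathcal M_i$ has a live walk of $L$ arcs through light nodes only is at most $Jn2^{-L}$.

Assume that there is no such walk for any $i$, and that the event of Lemma 5 holds. This has probability at least $1-n^{-3}$. By induction on the construction, any arc with a witness in $\omega_1$ then has its ends within its length in $\omega^K$.

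Consider a live walk in $\mathcal N_i$. Its outer arcs divide it into runs of inner arcs, possibly empty. Consecutive homes in a run intersect, and the cells form nested partitions. Hence the home of highest level contains the whole run. Replace the run by that cell, and replace an empty run by the level-0 cell of its node.

Each outer arc now joins two cells. If its length is at least both levels, view it as an arc in the bundle of its piece. Otherwise view it as an arc in the bundle of a cell of maximum level among the two. That cell has positive level, so it is the home of an uncut bundle. In both cases the new bundle is an heir of an uncut bundle, and so is uncut. We obtain a live walk in $\mathcal M_i$, and each end has moved by at most $\Delta$.

If this walk has no heavy node, it has fewer than $L$ arcs. Otherwise remove the parts before its first heavy node and after its last, each of at most $L$ arcs. Divide the remainder at its heavy nodes into segments of at most $L+1$ arcs.

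In each segment choose a longest arc, of length $\ell$. The rest of the segment consists of two $\ell$-arms. So the segment gives an arc of the heir of that arc's bundle, and this heir is uncut. We obtain a live walk in $\mathcal N_{i+1}$.

Each round thus accounts for distance at most $2\Delta+2L\Delta\le4L\Delta$. A simple path in $\omega_1\setminus F$ is live in $\mathcal N_0$, and no nodes remain after $h$ rounds. Its ends are therefore within distance $4hL\Delta\le n$. □

Lemmas 3–6 give the following theorem.

**Theorem 2.** *For every undirected network with nonnegative integer lengths, and every $K$ satisfying (1), Algorithm 1 returns in expected polynomial time a set $F$ with these properties.*

1. *Every edge satisfies $\Pr[e\in F]\le n^{O(\log\log n/\log K)}\cdot\ell_e/n$.*
2. *With probability at least $1-1/n$ over $F$, the following holds with probability at least $1-n^{-3}$ over fresh $\omega_1,\dots,\omega_K$: all pairs connected in $\omega_1\setminus F$ are within distance $n$ in $\omega^K$.*

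### 3.3 LP Rounding Algorithm for NCT

Put $K'=\lfloor K/8\rfloor$, and enlarge $C$ so that Theorem 2 applies to $K'$. Draw $M=n^6$ independent copies $\Omega_1,\dots,\Omega_M$ of $\omega^{K'}$. Consider the linear program
$$
\begin{array}{lll}
\min&\sum_e c_ex_e\\
\text{s.t.}&y_{ij}+\sum_{e\in P}x_e\ge1&\text{for all }i,j\text{ and all }s\text{–}t_j\text{ paths }P\subseteq\Omega_i,\\
&\frac1M\sum_i y_{ij}\le\tau_j/4&\text{for all }j,\\
&0\le x_e,y_{ij}\le1.
\end{array}\tag{3}
$$
Shortest paths give a separation oracle for it.

**Algorithm 2.** Solve (3), set $\ell_e=\lfloor4nx_e\rfloor$, and run Algorithm 1 with parameter $K'$.

**Theorem 3.** *For undirected networks, thresholds in $[1/n,1/2]$ and $K$ satisfying (1), Algorithm 2 is an $\big(n^{O(\log\log n/\log K)},K\big)$-approximation with probability at least $2/3$. It runs in expected polynomial time.*

*Proof.* Let $F^*$ attain $\mathrm{OPT}_K$. Since $\omega^K$ contains eight independent copies of $\omega^{K'}$, we have
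$$(1-\lambda_{K'}(F^*,t_j))^8\ge1-\tau_j.$$
As $\tau_j\le1/2$, this gives $\lambda_{K'}(F^*,t_j)\le\tau_j/5$. By Hoeffding's inequality, the indicator of $F^*$ extends to a feasible solution of (3) with probability $1-o(1)$. The LP value is then at most $\mathrm{OPT}_K$.

A simple path of $\ell$-length at most $n$ has $x$-length at most $1/2$. If $\Omega_i$ contains such an $s$–$t_j$ path, then $y_{ij}\ge1/2$. So at most a $\tau_j/2$ fraction of the $\Omega_i$ contain one.

There are at most $(4n+1)^n$ possible vectors $\ell$. By Hoeffding's inequality and a union bound, with probability $1-o(1)$ this fraction is within $n^{-2}$ of the true probability for every such vector and every $j$. Theorem 2 now gives, with probability $1-o(1)$ and for all targets at once,
$$\lambda_1(F,t_j)\le\tau_j/2+n^{-2}+n^{-3}\le\tau_j.$$
It also bounds the expected cost by $n^{O(\log\log n/\log K)}\sum_ec_ex_e$. Markov's inequality completes the proof. □

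Two variants follow by the same argument.

*Influence minimization.* Make every vertex a target, impose the budget on $\sum_ec_ex_e$, and minimize $\frac1M\sum_{i,j}y_{ij}$ in place of the threshold constraints. The rounded solution exceeds the budget by at most the ratio of Theorem 3. Its expected reach, counting $s$, is at most twice the LP value plus $O(1/n)$. This is at most three times the optimal reach under $\omega^K$.

*Deleting users.* Put the variables of (3) on the vertices, with $x_s=0$, and set $\ell_v=\lfloor4nx_v\rfloor$. Assign each edge to an endpoint of maximum length, and give it that length. The edges assigned to $v$ form one initial bundle, with vectors $\mathbf 1_v$ and $\sum_up_{uv}\mathbf 1_u$. Delete $v$ when this bundle is cut. The edge length of a path from $s$ is at least its vertex length, so the analysis is unchanged.

## 4. DIRECTED NCT PROBLEM

In a directed network, many routes can share the same edges while almost never exchanging a message. This lets one deletion act in many unrelated places.

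**Theorem 4.** *There is $c>0$ such that, for every $\varepsilon>0$, directed NCT with one target and threshold $1/2$ has no randomized polynomial-time $\big(2^{\log^{1-\varepsilon}n},\lfloor n^c\rfloor\big)$-approximation, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

*Proof.* Given a monotone formula $\Phi$ with $m$ leaves, it is NP-hard to approximate the minimum number of true variables in a satisfying assignment within $2^{\log^{1-\varepsilon}m}$, for every $\varepsilon>0$ [8].

Turn $\Phi$ into a directed series-parallel graph, using series composition for OR and parallel composition for AND. Leaf $i$ becomes an edge $(u_i,v_i)$. A set of variables satisfies $\Phi$ exactly when deleting its leaves separates $s$ from $t$.

Let $B$ be the least power of two exceeding both $m$ and a large constant, and put $K=B$. Greedily construct $m$ binary words $w_i$ of length $100\log B$ with pairwise distance at least $7\log B$. They exist by the Gilbert–Varshamov bound. The sets $A_i=\{(q,w_i(q)):q\le100\log B\}$ lie in a ground set of size $d=200\log B$. They satisfy $|A_i|=d/2$ and $|A_i\setminus A_j|\ge7\log B$ for $i\ne j$.

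For each variable $y$ and each $z\in\{0,1\}^d$, create a new edge of probability 1 and cost 1, called the *switch* $(y,z)$. Replace leaf $i$, with variable $y$, as follows.

- For each $a\in\{0,1\}^{A_i}$, create a vertex entered from $u_i$ with probability $B2^{-d/2}$. Give it edges of probability 1 to the tails of all switches $(y,z)$ with $z|_{A_i}=a$.
- For each $b\in\{0,1\}^{\bar A_i}$, create a vertex leading to $v_i$ with probability $B2^{-d/2}$. Give it edges of probability 1 from the heads of all switches $(y,z)$ with $z|_{\bar A_i}=b$.

Every edge other than a switch costs $m2^d$. The size is $n=B^{O(1)}$, so $K\ge n^c$ for an absolute $c>0$.

A route can enter through leaf $i$ and leave through leaf $j\ne i$ only if some open entry $a$ and open exit $b$ agree on $A_i\setminus A_j$. In $\omega^K$, this happens for some pair $i\ne j$ with probability at most $m^2(KB)^2B^{-7}\le1/B$. Deleting all switches of a satisfying set therefore leaves leakage at most $1/B$. Hence $\mathrm{OPT}_K\le2^d\,\mathrm{opt}(\Phi)$.

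Conversely, let $F$ be feasible. We find a satisfying set of size at most $2c(F)/2^d$. If $F$ contains an edge other than a switch, take all variables. Otherwise take those variables that lose at least half of their switches.

Suppose that this set does not satisfy $\Phi$. Then some $s$–$t$ path uses only leaves whose variables keep more than half of their switches. At such a leaf, the switches correspond to the pairs $(a,b)$, and at least a third of the entries $a$ keep at least a quarter of theirs. The leaf can therefore be crossed in $\omega\setminus F$ with probability at least $1-e^{-B/3}-e^{-B/4}$. The leakage is at least $1-2me^{-B/4}>1/2$, a contradiction.

Since $\mathrm{OPT}_K$ is nondecreasing in $K$, an $(\alpha,\lfloor n^c\rfloor)$-approximation gives a $2\alpha$-approximation for $\Phi$. As $n=m^{O(1)}$, the theorem follows from [8] with $\varepsilon/2$. □

## 5. RELATED WORK

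MCT was introduced in [1] and studied further by Dinh, Shen and Thai [7]. The closest results to ours concern influence minimization. Hayrapetyan et al. [13] gave a constant bicriteria approximation when all probabilities are one. Sambaturu et al. [17] and Babay et al. [3] rounded sampled linear programs like (3) independently, with a loss governed by the logarithm of the number of paths. Babay et al. also obtained constant factors when the minimum cut is large enough for cut sparsification. Theorem 1 shows, under its assumption, that polylogarithmic guarantees cannot extend to all undirected networks. Recent work such as [6] maximizes the decrease in spread, which is a different approximation problem. Feng, Fu and Guo [10] gave an FPRAS for two-terminal reliability, which evaluates the leakage of a given solution.

Several ingredients have earlier origins. The block in Lemma 1 adapts the vertex cover reduction for length-bounded cuts [4], and self-composition is a standard way to enlarge a hardness gap. The bound on far mass combines the greedy spanner [2] with a sampling argument in the style of Karger, Klein and Tarjan [14]. Alternating clustering with elimination follows the outline of Mądry's cut hierarchies [15]. Extending an edge by two random walks comes from Schur complement sampling [9], and the stacks of instructions are those of Wilson [18].

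## 6. CONCLUSION

In undirected networks, for $2^{C\sqrt{\log n\log\log n}}\le K\le n^c$ and thresholds in $[1/n,1/2]$, the best polynomial-time ratio against $\mathrm{OPT}_K$ lies between $n^{\Omega(1/\log K)}$ and $n^{O(\log\log n/\log K)}$. The lower bound assumes that NP has no randomized subexponential algorithms. Directed networks remain hard even for polynomial $K$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

Three cases are left open for undirected networks: an algorithm for smaller $K$, superpolynomially small thresholds, and propagation with a hop limit.
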